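# Convergence Rates of Subspace Recycling for Sequences of Ill-posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an ill-posed problem is solved repeatedly in time, it is natural to augment the solver with the span of the previous reconstructions. The regularization theory of augmented gradient methods treats a fixed subspace. Here the subspace is made from the noisy output of the method itself, and we ask how the accuracy evolves from one time frame to the next.

We study augmented steepest descent and augmented Landweber iteration (with step length at most $\|T\|^{-2}$), stopped by the discrepancy principle, for a fixed linear operator $T$ and deterministic noise of level $\delta$. The method is a regularization in every fixed frame. Under a Hölder source condition, however, keeping two or more reconstructions halves the exponent of the worst-case rate every two frames. Our upper bounds hold for all bounded operators. They are matched by lower bounds for compact operators of infinite rank whose consecutive singular values have ratios bounded away from zero. For these operators, the worst-case error reaches a fixed size after $2\log_2\log(1/\delta)+O(1)$ frames. With one recycled reconstruction the exponent is halved only once, and with warm restart it remains optimal.

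## 1. Introduction

The subject of this paper is the propagation of noise through a recycled subspace. Augmentation and recycling are established tools for linear systems [16], and several variants have been designed for ill-posed problems [1, 2, 3]. Ramlau, Soodhalter and Hutterer [13] analyzed them in Hilbert space. They showed that augmenting a regularization method by a fixed finite-dimensional subspace again gives a regularization, and they derived augmented steepest descent and Landweber methods.

Their motivating application is adaptive optics, where one solves a long sequence of problems
$$Tx_t^\dagger=y_t,\qquad \|y_t-y_t^\delta\|\le\delta,\qquad t=1,2,\dots \tag{1.1}$$
We call each of these problems a *frame*. In the wavefront experiment of [13], the recycle space is spanned by the previous one to three reconstructions, and the method is compared with warm restart. Such a space is not fixed. It depends on all earlier noise, and it is spanned by vectors which may be almost linearly dependent. This raises the question: *how accurate is the $t$-th reconstruction when the method is fed its own output, and how does this depend on the number $k$ of reconstructions kept?*

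We answer it for the discrepancy principle, with Landweber steps at most $\|T\|^{-2}$. Suppose that all $x_t^\dagger$ lie in a Hölder source set of order $\mu>0$, and put
$$\gamma=\frac{2\mu}{2\mu+1},\qquad \bar\gamma=\min\{\gamma,\tfrac12\}.$$
For each fixed $t$, the error is $O(\delta^{\text{exponent}})$ with the following exponents.

| Frame $t$ | 1 | 2 | 3 | 4 | 5 | $2m$ | $2m+1$ |
|---|---|---|---|---|---|---|---|
| warm restart | $\gamma$ | $\gamma$ | $\gamma$ | $\gamma$ | $\gamma$ | $\gamma$ | $\gamma$ |
| $k=1$ | $\gamma$ | $\gamma/2$ | $\gamma/2$ | $\gamma/2$ | $\gamma/2$ | $\gamma/2$ | $\gamma/2$ |
| $2\le k\le\infty$ | $\gamma$ | $\gamma/2$ | $\bar\gamma/2$ | $\gamma/4$ | $\bar\gamma/4$ | $2^{-m}\gamma$ | $2^{-m}\bar\gamma$ |

Every entry is sharp in the worst case if $T$ is compact, has infinite rank, and has consecutive singular values with ratios bounded away from zero. In the last row, the constants do not depend on $t$ or $k$ once the error is capped at $1$. This allows us to determine, up to an additive constant, the frame at which accuracy is lost.

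Several earlier results are related. Projection onto previous solutions is a standard device for well-posed sequences [5]. For ill-posed problems, least-squares projection onto prescribed subspaces can diverge [15, 8], and a poor augmentation space can damage a reconstruction [3]. An analogous loss of rate caused by a fixed unpenalized subspace is known for partial splines [14]. Closest to our question is the work of Kindermann [9]. He proves order optimality for residual minimization over the span of Tikhonov reconstructions with sufficiently large parameters, all computed from the *same* data. Pasha, de Sturler and Kilmer [11] prove that a limited-memory recycling method converges to the minimum of a fixed regularized functional. In [12], recycling between frames is applied to an already regularized problem. We are not aware of earlier convergence rates for recycled reconstructions in the setting (1.1).

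Section 2 collects estimates for gradient descent. Section 3 describes the methods and treats warm restart. In Section 4 we prove the upper bounds for recycling, and in Section 5 we show that they are attained.

## 2. Regularization by gradient descent

Let $T:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Hilbert spaces, scaled so that $\|T\|=1$. We fix $\tau>1$ and $\mu>0$, and let $0<\delta\le1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\tau$ and $\mu$, whose values may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

The source set is
$$\mathcal M=\{(T^*T)^\mu v:\|v\|\le1\}.$$
On this set, $\delta^\gamma$ is the optimal order of accuracy [4]. Let $E_\lambda$ be the spectral projector of $T^*T$ for $[0,\lambda]$. Taking $\xi=E_\ell x^\dagger$ with $\ell=\delta^{2/(2\mu+1)}$, we can write every $x^\dagger\in\mathcal M$ as
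$$x^\dagger=T^*\omega+\xi,\qquad \|\xi\|\le\delta^\gamma,\qquad \delta\|\omega\|\le\min\{\delta^\gamma\|x^\dagger\|,\ \delta^{2\bar\gamma}\}. \tag{2.1}$$
Indeed, $\|\xi\|\le\ell^\mu$, and the minimal $\omega$ has norm bounded by both $\ell^{-1/2}\|x^\dagger\|$ and $\max\{1,\ell^{\mu-1/2}\}$.

We apply gradient descent to equations $Bz=b$ with $\|B\|\le1$. Starting from $z_0=0$, set
$$r_j=b-Bz_j,\qquad z_{j+1}=z_j+\alpha_jB^*r_j,\qquad \alpha_*\le\alpha_j\le\frac{\|B^*r_j\|^2}{\|BB^*r_j\|^2}, \tag{2.2}$$
where $\alpha_*\in(0,1]$ is fixed. The upper limit is the steepest descent step, and it is at least $1$. Thus (2.2) also includes Landweber iteration with any fixed step in $(0,1]$.

We stop at the first $n\ge0$ with $\|r_n\|\le\tau\delta$, and write
$$\kappa=\sum_{j<n}\alpha_j,\qquad w=\sum_{j<n}\alpha_jr_j,\qquad z=z_n=B^*w,\qquad p(\lambda)=\prod_{j<n}(1-\alpha_j\lambda).$$
The restriction on $\alpha_j$ gives
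$$\langle r_j,r_{j+1}\rangle\ge\|r_{j+1}\|^2,\qquad \|r_j\|^2-\|r_{j+1}\|^2\ge\alpha_j\|B^*r_j\|^2. \tag{2.3}$$

The regularizing properties of these iterations are classical [4, 6, 10]. We need estimates for $w$ which are uniform in $B$, so we give the proofs. Let $F_\lambda$ be the spectral projector of $BB^*$ for $[0,\lambda]$.

**Lemma 2.1.** *If $\phi:[0,\infty)\to[0,\infty)$ is nonincreasing, then $\|\phi(BB^*)r_j\|$ is nonincreasing in $j$. In particular, $\|F_\lambda r_j\|\le\|F_\lambda b\|$.*

*Proof.* The function $\psi(\lambda)=1-(1-\alpha_j\lambda)^2$ is nonnegative up to $2/\alpha_j$ and nonpositive afterwards. Hence $\phi^2\psi\ge\phi(2/\alpha_j)^2\psi$. Integrate against the spectral measure of $r_j$, and note that the integral of $\psi$ is nonnegative by (2.3). ∎

**Lemma 2.2.** *We have $\|w\|\ge\kappa\|r_n\|$.*

*Proof.* Put $W_j=\sum_{j\le i<n}\alpha_ir_i$. Inserting $r_j=r_i+\sum_{j\le l<i}\alpha_lBB^*r_l$ into each term of $\langle r_j,W_j\rangle$ yields
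$$2\langle r_j,W_j\rangle=\|B^*W_j\|^2+\sum_{j\le i<n}\alpha_i\langle r_i,r_i+r_{i+1}\rangle .$$
With (2.3), it follows that
$$\|W_j\|^2-\|W_{j+1}\|^2=\alpha_j\big(2\langle r_j,W_j\rangle-\alpha_j\|r_j\|^2\big)\ge\alpha_j\Big(\alpha_j+2\sum_{j<i<n}\alpha_i\Big)\|r_n\|^2 .$$
Summation over $j$ proves the claim. ∎

**Lemma 2.3.** *Let $0<\tau'<\tau$ and $K,\nu,\ell>0$. Suppose that*
$$\|F_\lambda b\|\le\delta\big(\tau'+K(\lambda/\ell)^\nu\big)\qquad\text{for all }\lambda>0. \tag{2.4}$$
*Then the iteration is well defined and stops. With $C=C(\tau,\tau',K,\nu)$, we have $\kappa\le C/\ell$ and*
$$\|w\|\le C\big(\|\omega\|+\ell^{-1/2}\|\xi\|\big)\qquad\text{whenever } z=B^*\omega+\xi. \tag{2.5}$$

*Proof.* Put $R_j=\|r_j\|/(\tau\delta)$, and suppose $R_j>1$. Choose $\lambda$ with $K(\lambda/\ell)^\nu=(\tau-\tau')R_j/2$. Lemma 2.1 gives $\|F_\lambda r_j\|\le\frac{\tau+\tau'}{2\tau}\|r_j\|$, so
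$$\|B^*r_j\|^2\ge\lambda\|(I-F_\lambda)r_j\|^2\ge c\,\ell R_j^{1/\nu}\|r_j\|^2>0.$$
By (2.3),
$$\alpha_j\le\frac C\ell\,\frac{R_j-R_{j+1}}{R_j^{1+1/\nu}}\le\frac C\ell\int_{R_{j+1}}^{R_j}\max\{1,R\}^{-1-1/\nu}\,dR .$$
The step lengths therefore sum to at most $C/\ell$. As $\alpha_j\ge\alpha_*$, the iteration stops.

For (2.5), let $\theta=(\tau-\tau')/4$. Choose $\ell_0=c\ell$ with $c$ so small that $Kc^\nu\le\theta$ and $\ell_0\kappa\tau\le\theta$. Split $w=w_L+w_H$ with $w_L=F_{\ell_0}w$. Lemma 2.1 gives
$$\|w_L\|\le(\tau'+\theta)\kappa\delta.$$

We claim that $\kappa\delta\le C\|w_H\|$. If $\|r_n\|\ge(\tau'+2\theta)\delta$, Lemma 2.2 gives $\|w_H\|\ge\theta\kappa\delta$. Otherwise, the identity $b=r_n+BB^*w$ shows that
$$\|F_\lambda b\|\le(\tau'+3\theta)\delta+\lambda\|w_H\|\qquad\text{for all }\lambda>0.$$
This is a bound of the form (2.4), with $K=\nu=1$ and any scale $\ell'$ such that $\ell'\|w_H\|\le\delta$. The first part of the proof then gives the claim.

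Thus $\|w\|\le C\|w_H\|$. Finally, $B^*(w-\omega)=\xi$ implies $\|w_H\|\le\|\omega\|+\ell_0^{-1/2}\|\xi\|$. ∎

*Remark 2.4.* For $\nu\ge1/2$, the bound $\|F_\lambda b\|\le\delta\big(1+(\lambda/\ell)^{1/2}+2(\lambda/\ell)^\nu\big)$ implies (2.4) with $\tau'=(1+\tau)/2$ and $K=K(\tau,\nu)$, by Young's inequality.

## 3. Augmented methods for sequences of problems

### 3.1. Augmentation by a given subspace

Let $\mathcal U\subset{\rm Range}(T^*)$ be finite-dimensional. Then $T$ is injective on $\mathcal U$. Let $\Pi$ and $Q$ be the orthogonal projectors onto $\mathcal U$ and $T\mathcal U$. The augmented method applies (2.2) to
$$B=(I-Q)T,\qquad b=(I-Q)y^\delta,$$
and forms
$$x^{(j)}=z_j+u_j,\qquad u_j\in\mathcal U,\qquad Tu_j=Q(y^\delta-Tz_j).$$
Its output is $x=x^{(n)}$. For the steepest descent step and for a constant step, these are the iterates of the two algorithms in [13, Section 6] with zero initial guess. We have
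$$y^\delta-Tx^{(j)}=r_j\perp T\mathcal U,\qquad z_j=(I-\Pi)x^{(j)},\qquad z=T^*w. \tag{3.1}$$

*Remark 3.1.* In [13], the noise in the projected equation is bounded by $\delta$ times a factor depending on $\mathcal U$. Since $\|I-Q\|\le1$, the number $\delta$ itself is a valid noise level. We use the threshold $\tau\delta$ throughout.

### 3.2. Recycling previous reconstructions

A frame is *admissible* if $x_t^\dagger\in\mathcal M$ and $\|y_t^\delta-Tx_t^\dagger\|\le\delta$.

> **Algorithm 1: Recycling $k$ reconstructions**
>
> Given $1\le k\le\infty$, set $\mathcal U_1=\{0\}$. For $t=1,2,\dots$:
>
> 1. Compute $x_t^\delta$ by the augmented method with subspace $\mathcal U_t$ and data $y_t^\delta$.
> 2. Set $\mathcal U_{t+1}={\rm span}\{x_i^\delta:\ 1\le i\le t,\ i>t-k\}$.

Our main upper bound holds for every choice of subspaces satisfying
$$\mathcal U_1=\{0\},\qquad \mathcal U_{t+1}\subset\mathcal U_t+{\rm span}\{x_t^\delta\}. \tag{3.2}$$
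By (3.1), all such spaces lie in ${\rm Range}(T^*)$.

### 3.3. Warm restart

Warm restart sets $x_0^\delta=0$ and $x_t^\delta=x_{t-1}^\delta+z$, where $z$ is obtained from (2.2) with $B=T$ and $b=y_t^\delta-Tx_{t-1}^\delta$.

**Proposition 3.2.** *For admissible frames, warm restart satisfies $\|x_t^\delta-x_t^\dagger\|\le C^t\delta^\gamma$.*

*Proof.* Put $x_0^\dagger=0$, $e=\max\{\delta^\gamma,\|x_{t-1}^\delta-x_{t-1}^\dagger\|\}$ and $\ell=\delta^2/e^2$. Then $\ell^\mu\le\delta^\gamma$ and $\ell^{\mu+1/2}\le\delta$. Write
$$b=(y_t^\delta-Tx_t^\dagger)+T(x_{t-1}^\dagger-x_{t-1}^\delta)+T(x_t^\dagger-x_{t-1}^\dagger).$$
This gives the bound in Remark 2.4 with $\nu=\mu+1/2$. Hence $\kappa\le C/\ell$, and Lemma 2.1 yields $\|E_\ell z\|\le\sqrt\ell\,\kappa\|F_\ell b\|\le Ce$. Therefore
$$\|E_\ell(x_t^\delta-x_t^\dagger)\|\le Ce+e+2\ell^\mu\le Ce,\qquad \|(I-E_\ell)(x_t^\delta-x_t^\dagger)\|\le\frac{(\tau+1)\delta}{\sqrt\ell}=(\tau+1)e.$$
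Induction on $t$ completes the proof. ∎

## 4. Error propagation through the recycle space

We measure the roughness of a finite-dimensional space $\mathcal U\subset{\rm Range}(T^*)$ by the number $h(\mathcal U)$. It is the smallest $h\ge0$ such that every $u\in\mathcal U$ can be written as
$$u=T^*\omega\qquad\text{with}\qquad\delta\|\omega\|\le h\|u\|.$$
Up to the factor $\delta$, this is the stability constant of the dual least-squares method [4, Section 3.3]. We also use approximate source conditions in the sense of [7], in the form
$$\mathcal A(e)=\{T^*\omega+\xi:\ \delta\|\omega\|\le e^2,\ \|\xi\|\le e\}.$$
By (2.1), $\mathcal M\subset\mathcal A(\delta^{\bar\gamma})$.

### 4.1. A single frame

We first transfer source representations from $T$ to the projected operator $B$.

**Lemma 4.1.** *If $\zeta=T^*\omega+\xi$ is orthogonal to $\mathcal U$, then $\zeta=B^*\omega_1+\xi_1$ with*
$$\|\xi_1\|\le\|\xi\|,\qquad \delta\|\omega_1\|\le\delta\|\omega\|+h(\mathcal U)\|\xi\|.$$

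*Proof.* Write $\Pi\xi=T^*\omega'$ with $\delta\|\omega'\|\le h(\mathcal U)\|\xi\|$. Set $\omega_1=\omega+\omega'$ and $\xi_1=(I-\Pi)\xi$. Then $T^*\omega_1=\zeta-\xi_1\perp\mathcal U$. Hence $Q\omega_1=0$ and $T^*\omega_1=B^*\omega_1$. ∎

**Proposition 4.2.** *Let $\|y^\delta-Tx^\dagger\|\le\delta$ and $\zeta=(I-\Pi)x^\dagger$. Suppose that $\zeta\in\mathcal A(e)$ and $h(\mathcal U)\le e$, where $e>0$. Then the augmented method stops, and:*

*(a) $\|z-\zeta\|\le\|x-x^\dagger\|\le Ce$;*

*(b) $\delta\|w\|\le Ce^2$;*

*(c) $\delta\|w\|\le C(\delta\|\omega\|+e\|\xi\|)$ whenever $z=T^*\omega+\xi$. In particular, $\delta\|w\|\le Ce\|z\|$.*

*Proof.* By Lemma 4.1, $\zeta=B^*\omega_1+\xi_1$ with $\|\xi_1\|\le e$ and $\delta\|\omega_1\|\le2e^2$. Moreover, $b=B\zeta+\eta$ with $\|\eta\|\le\delta$. The bound in Remark 2.4 therefore holds with $\ell=\delta^2/e^2$ and $\nu=1$. Lemma 2.3 gives termination and $\kappa\le C/\ell$. Applying Lemma 4.1 to $z$ and then using (2.5) gives (c).

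For (b), we have $\|F_\ell w\|\le\kappa\|F_\ell b\|\le Ce^2/\delta$. Let $\phi(\lambda)=1/\max\{\lambda,\ell\}$. Since $BB^*w=r_0-r_n$, Lemma 2.1 yields
$$\|(I-F_\ell)w\|\le2\|\phi(BB^*)b\|\le2\big(\delta/\ell+e/\sqrt\ell+\|\omega_1\|\big)\le8e^2/\delta .$$

For (a), use $B(\zeta-z)=r_n-\eta$ and (b) to obtain
$$\|\zeta-z\|^2=\langle\xi_1,\zeta-z\rangle+\langle\omega_1-w,r_n-\eta\rangle\le e\|\zeta-z\|+Ce^2 .$$
Thus $z-\zeta=(I-\Pi)(x-x^\dagger)$ has norm at most $Ce$. For a unit vector $u=T^*\omega\in\mathcal U$ with $\delta\|\omega\|\le h(\mathcal U)$, we have
$$|\langle u,x-x^\dagger\rangle|\le\|\omega\|\,\|T(x-x^\dagger)\|\le(\tau+1)h(\mathcal U).$$
This bounds $\Pi(x-x^\dagger)$. ∎

The hypotheses always hold for sufficiently large $e$, so every frame of Algorithm 1 terminates. Next we estimate the roughness of a single reconstruction.

**Proposition 4.3.** *For an admissible frame, let $H=\delta^\gamma+h(\mathcal U)$. Then*
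$$\|x-x^\dagger\|\le C(H+\sqrt H),\qquad h({\rm span}\{x\})\le CH.$$

*Proof.* By (2.1) and the definition of $h$, Proposition 4.2 applies with $e^2=H^2+H\|x^\dagger\|$. Since $\|x^\dagger\|\le1$, the first bound follows.

We also obtain $\|x^\dagger\|\le\|x\|+Ce$, and hence $e^2\le CH\max\{H,\|x\|\}$. If $\|x\|\ge H$, part (b) gives $\delta\|w\|\le CH\|x\|$. Otherwise $e\le CH$, and part (c) gives the same bound because $\|z\|\le\|x\|$. The second assertion now follows from $x=\Pi x+T^*w$. ∎

### 4.2. Two consecutive frames

Proposition 4.3 says that each reconstruction is, up to a constant and the term $\delta^\gamma$, no rougher than the space which produced it. A difference of reconstructions can be much rougher, and one frame can raise $h$ to order $\sqrt h$. The key point is that a second frame cannot raise it further by more than a constant factor. We write $h_t=h(\mathcal U_t)$.

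**Proposition 4.4.** *Assume (1.1) and (3.2). Let $x_t^\dagger,x_{t+1}^\dagger\in\mathcal A(\varepsilon)$ have norms at most $1$, where $\varepsilon>0$, and suppose $h_t\le1$. With $e=(\varepsilon^2+h_t)^{1/2}$, we have*
$$\|x_t^\delta-x_t^\dagger\|\le Ce,\qquad h_{t+1}\le Ce,\qquad h_{t+2}\le Ce.$$

*Proof.* We have $h_t\le e$, and
$$x_t^\dagger-u,\ \ x_{t+1}^\dagger-u\in\mathcal A(e)\qquad\text{for all }u\in\mathcal U_t\text{ with }\|u\|\le1. \tag{4.1}$$
Thus Proposition 4.2 applies to frame $t$ and gives the error bound. Let $z=T^*w$ belong to this frame. The space $\mathcal U_{t+1}$ lies in the orthogonal sum $\mathcal U_t\oplus{\rm span}\{z\}$, so part (c) gives $h_{t+1}\le h_t+Ce\le Ce$.

We mark the quantities of frame $t+1$ by a prime. Write $\Pi'x_{t+1}^\dagger=u+\beta z$ with $u\in\mathcal U_t$. Orthogonality gives $\|u\|\le1$. By (4.1),
$$\zeta'=T^*\omega+\xi-\beta z,\qquad \delta\|\omega\|\le e^2,\qquad\|\xi\|\le e.$$
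We read this identity as a representation $\beta z=T^*\omega+(\xi-\zeta')$. Part (c) for frame $t$, which is homogeneous, then gives
$$\delta\|\beta w\|\le C(e^2+e\|\zeta'\|).$$
Consequently $\zeta'=T^*(\omega-\beta w)+\xi$ belongs to $\mathcal A(e')$, where $e'^2=C(e^2+e\|\zeta'\|)$. We take this constant large enough that $h_{t+1}\le e'$.

Proposition 4.2 now applies to frame $t+1$ with $e'$. Part (a) gives $\|\zeta'\|\le\|z'\|+Ce'$, and therefore
$$e'^2\le Ce\max\{e,\|z'\|\}.$$
Using part (b) if $\|z'\|\ge e$ and part (c) otherwise, we obtain $\delta\|w'\|\le Ce\|z'\|$. Hence $h_{t+2}\le h_{t+1}+Ce\le Ce$. ∎

### 4.3. Convergence and rates

Define
$$\gamma_1=\gamma,\qquad\gamma_{2m}=2^{-m}\gamma,\qquad\gamma_{2m+1}=2^{-m}\bar\gamma\qquad(m\ge1).$$

**Theorem 4.5.** *Let $\|T\|=1$ and $\tau>1$. Solve (1.1) by the augmented method of Section 3.1, with step lengths (2.2) and subspaces (3.2).*

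1. *For fixed $x_1^\dagger,\dots,x_t^\dagger\in{\rm Null}(T)^\perp$, we have $x_t^\delta\to x_t^\dagger$ as $\delta\to0$, uniformly over the noise.*
2. *For admissible frames, all $t\ge1$ and all $0<\delta\le1$,*
$$\min\{1,\|x_t^\delta-x_t^\dagger\|\}\le C\delta^{\gamma_t}.$$
3. *For admissible frames, Algorithm 1 with $k=1$ also satisfies $\|x_t^\delta-x_t^\dagger\|\le C^t\delta^{\gamma/2}$.*

*The constant $C$ depends only on $\tau$ and $\mu$.*

*Proof.* For part 1, scale the solutions, the data and $\delta$ together so that $\|x_i^\dagger\|\le1$. Since ${\rm Range}(T^*)$ is dense in ${\rm Null}(T)^\perp$, there is a function $\varepsilon(\delta)\to0$ with $x_i^\dagger\in\mathcal A(\varepsilon(\delta))$ for all $i\le t$. Starting from $h_1=0$, Proposition 4.4 shows successively that $h_i$ and the error in frame $i$ tend to zero. (In the last step we may take $x_{t+1}^\dagger=0$.)

For part 2, the case $t=1$ is Proposition 3.2. Proposition 4.3 gives $h_2\le C\delta^\gamma$, and Proposition 4.4 with $\varepsilon=\delta^{\bar\gamma}$ gives $h_3\le C\delta^{\bar\gamma}$. Put $\tilde h_t=\min\{1,h_t\}$. By Proposition 4.4, there is a constant $C_0\ge1$ with
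$$\tilde h_{t+2}\le C_0\big(\delta^{2\bar\gamma}+\tilde h_t\big)^{1/2};$$
the inequality is trivial when $h_t>1$. For $t\ge2$ we have $\gamma_t\le\bar\gamma$ and $2\gamma_{t+2}=\gamma_t$. Choose $C_1\ge2C_0^2$ large enough to cover $t=2,3$. Induction then yields
$$\tilde h_t\le C_1\delta^{2\gamma_t}\qquad(t\ge2).$$
If $h_t\le1$, the error bound of Proposition 4.4 proves the assertion. If $h_t>1$, then $1\le\sqrt{C_1}\,\delta^{\gamma_t}$, which proves it as well.

For part 3, Proposition 4.3 gives $h_{t+1}\le C(\delta^\gamma+h_t)$. Hence $\delta^\gamma+h_t\le C^t\delta^\gamma$, and the error bound of the same proposition finishes the proof. ∎

## 5. Sharpness of the rates

From now on we make the following assumption.

**Assumption 1.** *The operator $T$ is compact, has infinite rank, and satisfies $\|T\|=1$. There is a $\vartheta\in(0,1)$ such that, in decreasing order, each nonzero singular value is at least $\vartheta$ times its predecessor.*

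This includes singular values comparable to $i^{-r}$ or to $e^{-ri}$ with $r>0$. It implies that every interval $(\vartheta\lambda,\lambda]$ with $0<\lambda\le1$ contains a singular value.

We fix a deterministic rule for choosing the step lengths in (2.2), for example steepest descent or Landweber. By a singular vector we mean a unit right singular vector. Put $L=6\tau$.

Our construction uses pairs of frames. The first frame of a pair adds a short, slightly contaminated vector to the recycle space. The second calls for a large multiple of this vector. The contamination then becomes a large error with a small residual. The following definition records what is needed to repeat the procedure.

**Definition 5.1.** A finite, possibly empty, run of Algorithm 1 is in *state* $(\sigma,s)$ if the following holds. All its reconstructions lie in a space $\mathcal S$ spanned by finitely many singular vectors with singular values in $[\sigma,s]$. There are a singular vector $g\in\mathcal S$ with singular value $\sigma$, a vector $\bar x\in\mathcal S$ with $2L\bar x\in\mathcal M$, and a multiple $\bar u$ of the last reconstruction, such that
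$$\|T(\bar x-\bar u)\|\le\tau\delta,\qquad|\langle\bar x-\bar u,g\rangle|\ge\frac{\delta}{2\sigma},\qquad\|\Pi g\|\le\frac1{L+1}. \tag{5.1}$$
Here $\Pi$ projects onto the recycle space $\mathcal U$ for the next frame, and $\bar u=0$ for the empty run.

### 5.1. A pair of frames

Let a run be in state $(\sigma,s)$, and assume that $k\ge2$ or $\bar u=0$. Choose singular vectors $a$ and $g'$ with singular values $s'>s$ and $\sigma'=q\sigma$, respectively, and put $\mathcal S'=\mathcal S\oplus{\rm span}\{a,g'\}$.

We assume $q\le q_0$, where $q_0<1$ is sufficiently small in terms of $\tau$. None of the constants below depends on the run, on $\mathcal S$, or on $q$.

**Lemma 5.2.** *Append the frame*
$$x^\dagger=L\bar x+\beta a,\qquad\beta=(L+2)\tau\delta/\sigma,\qquad y^\delta=Tx^\dagger+(\delta/\sigma')\,Tg'.$$
*Its reconstruction lies in $\mathcal S'$. The next recycle space is an orthogonal sum $\mathcal U'=\mathcal V\oplus{\rm span}\{v\}$, where $\mathcal V\subset\mathcal S$ and $v\in\mathcal S'$ is a unit vector with*
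$$v_a:=\langle v,a\rangle\ge\tfrac12,\qquad v_g:=\langle v,g'\rangle\asymp q.$$

*Proof.* Since $\mathcal U\subset\mathcal S$, the iteration splits into three orthogonal blocks belonging to $\mathcal S$, $a$ and $g'$. They are coupled only through the step lengths and the stopping rule. Marking the first block by a subscript, we have
$$x=x_{\mathcal S}+\beta'a+\varphi g',\qquad\varphi=\delta\big(1-p(\sigma'^2)\big)/\sigma'.$$
We first show that $\kappa\asymp\sigma^{-2}$.

As $\bar u\in\mathcal U$, the vector $b_{\mathcal S}=L(I-Q)T(\bar x-\bar u)$ has norm at most $L\tau\delta$. It lies in $T\mathcal S\ominus T\mathcal U$. On this invariant space, $BB^*$ is a compression of $TT^*|_{T\mathcal S}$, so its spectrum lies in $[\sigma^2,s^2]$. Thus $\|F_\lambda b\|\le\delta$ for $\lambda<\sigma^2$, while for $\lambda\ge\sigma^2$,
$$\|F_\lambda b\|\le\delta+L\tau\delta+\sqrt\lambda\,\beta\le\delta(1+C\lambda/\sigma^2).$$
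Lemma 2.3 gives $\kappa\le C/\sigma^2$.

For the lower bound, put $d=x_{\mathcal S}-L\bar u$. The stopping rule gives $\|T(x_{\mathcal S}-L\bar x)\|\le\tau\delta$. With (5.1), this implies
$$\|d\|\le(L+1)\tau\delta/\sigma,\qquad|\langle d,g\rangle|\ge(L/2-\tau)\delta/\sigma=2\tau\delta/\sigma.$$
Since $z_{\mathcal S}=(I-\Pi)d$, we obtain
$$\|z_{\mathcal S}\|\ge|\langle d,g\rangle|-\|d\|\,\|\Pi g\|\ge\tau\delta/\sigma.$$
On the other hand, $s'>s$, so Lemma 2.1 bounds the first block of every residual by $\|F_{s^2}b\|\le(L\tau+1)\delta$. Therefore
$$\|z_{\mathcal S}\|^2=\langle w_{\mathcal S},(r_0-r_n)_{\mathcal S}\rangle\le C\kappa\delta^2,$$
and $\kappa\ge c/\sigma^2$ follows.

For small $q_0$ we have $\kappa\sigma'^2\le1$. Then $\kappa\sigma'^2/2\le1-p(\sigma'^2)\le\kappa\sigma'^2$, so $\varphi\asymp q\delta/\sigma$. The stopping rule also gives $|\beta'-\beta|\le\tau\delta/s'\le\tau\delta/\sigma$. Hence $\beta'\asymp\delta/\sigma$ and, for small $q_0$, $\beta'\ge\max\{\|d\|,\varphi\}$.

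Let $\mathcal V$ be the span of the older reconstructions that are kept, and let $\Pi_{\mathcal V}$ be its orthogonal projector. We have $\bar u\in\mathcal V$, because $k\ge2$ or $\bar u=0$. Consequently
$$(I-\Pi_{\mathcal V})x=(I-\Pi_{\mathcal V})d+\beta'a+\varphi g'.$$
The norm of this vector lies between $\beta'$ and $2\beta'$. Normalizing it gives $v$. ∎

**Lemma 5.3.** *After the frame of Lemma 5.2, append the noise-free frame*
$$x^\dagger=\rho a,\qquad y^\delta=Tx^\dagger,\qquad\rho=\frac{\delta}{\sigma'v_av_g}\asymp\frac{\delta\sigma}{\sigma'^2}.$$
*Its reconstruction $x$ lies in $\mathcal S'$ and satisfies $\langle x,g'\rangle\ge\delta/(2\sigma')$. The projector $\Pi''$ onto the next recycle space satisfies $\|\Pi''g'\|\le1/(L+1)$.*

*Proof.* All iterates lie in $\mathcal S'$. The projector onto $\mathcal U'$ satisfies $\Pi'a=v_av$ and $\Pi'g'=v_gv$. Hence $b=B\zeta$, where
$$\zeta=\rho(a-v_av),\qquad\|\zeta\|\le\rho,\qquad\langle\zeta,g'\rangle=-\delta/\sigma'.$$

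*Step 1: the iteration stops before it can resolve $g'$.* Let $A=T^*T|_{\mathcal S'}$ and $\mathcal N=\mathcal S'\ominus\mathcal U'$. The operator $B^*B$ leaves $\mathcal N$ invariant. For $\chi\in\mathcal N$ we have $TA^{-1}\chi\perp T\mathcal U'$, so $B^*BA^{-1}\chi=\chi$. Since $B\Pi'=0$, the inverse of $B^*B|_{\mathcal N}$ is the compression of $A^{-1}$ to $\mathcal N$.

By interlacing, only the smallest eigenvalue $\lambda_1$ of $B^*B|_{\mathcal N}$ can lie below $\sigma^2$. Testing the inverse with $(I-\Pi')g'$ gives $\lambda_1\le\sigma'^2/(1-v_g^2)$. Let $\chi$ be a corresponding unit eigenvector. For $\lambda<\sigma^2$,
$$\|F_\lambda b\|\le\lambda_1^{1/2}|\langle\zeta,\chi\rangle|=\lambda_1^{3/2}|\langle A^{-1}\zeta,\chi\rangle|\le\lambda_1^{3/2}\Big(\frac{\delta}{\sigma'^3}+\frac{\rho}{\sigma^2}\Big)\le(1+Cq)\delta.$$
For $\lambda\ge\sigma^2$, with $\ell=q\sigma^2$,
$$\|F_\lambda b\|\le\sqrt\lambda\,\rho\le C\delta q^{-2}(\lambda/\sigma^2)^{1/2}\le C\delta(\lambda/\ell)^2.$$
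For small $q_0$, Lemma 2.3 therefore applies with $\tau'=(1+\tau)/2$ and $\nu=2$. It gives
$$\kappa\sigma'^2\le Cq,\qquad|\langle z,g'\rangle|\le\sigma'\|w\|\le C\sqrt q\,\|z\|. \tag{5.2}$$
The next recycle space lies in $\mathcal U'\oplus{\rm span}\{z\}$. Thus $\|\Pi''g'\|\le v_g+C\sqrt q\le1/(L+1)$ for small $q_0$.

*Step 2: the component along $g'$ remains.* Put $\pi_j=\langle x^{(j)},v\rangle$. Then
$$\langle x^{(j)},a\rangle=\langle z_j,a\rangle+\pi_jv_a,\qquad\langle x^{(j)},g'\rangle=\langle z_j,g'\rangle+\pi_jv_g.$$
Since the data are exact, (2.3) gives
$$\|\zeta-z_{j+1}\|^2-\|\zeta-z_j\|^2=-\alpha_j\big(2\|r_j\|^2-\alpha_j\|B^*r_j\|^2\big)\le0.$$
Hence $\|z_j\|\le2\rho$. Also, $\|r_j\|\le\|y^\delta\|=s'\rho$ implies $|\langle x^{(j)},a\rangle|\le2\rho$. It follows that $|\pi_j|\le8\rho$ and $|\pi_jv_g|\le16\delta/\sigma'$.

By (3.1),
$$\langle z_j,g'\rangle=-\sigma'^2\sum_{i<j}\alpha_i\langle x^{(i)},g'\rangle.$$
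Thus $Z=\max_{j\le n}|\langle z_j,g'\rangle|$ satisfies $Z\le Cq(Z+16\delta/\sigma')$ by (5.2). For small $q_0$, this gives $Z\le Cq\delta/\sigma'$.

Finally, the stopping rule yields $|\pi_n-\rho v_a|\le\|x-\rho a\|\le\tau\delta/\sigma'$. Since $\rho v_av_g=\delta/\sigma'$, we conclude that
$$\langle x,g'\rangle\ge(1-Cq)\,\delta/\sigma'\ge\delta/(2\sigma').\qquad∎$$

**Proposition 5.4.** *There are constants $q_0,c_0\in(0,1)$, depending only on $\tau$, with the following property. Let a run be in state $(\sigma,s)$, with $k\ge2$ or $\bar u=0$. Let $\sigma',s'$ be singular values with*
$$s'>s,\qquad\sigma'\le q_0\sigma,\qquad\delta\sigma/\sigma'^2\le c_0s'^{2\mu}. \tag{5.3}$$
*Then two further admissible frames lead to state $(\sigma',s')$, and the error in the second of them is at least $\delta/(2\sigma')$.*

*Proof.* Both $\beta$ and $\rho$ are at most $C\delta\sigma/\sigma'^2$. For small $c_0$, the vectors $2\beta a$ and $2L\rho a$ therefore lie in $\mathcal M$. As $\mathcal M$ is convex and contains $0$, the frames of Lemmas 5.2 and 5.3 are admissible. Definition 5.1 then holds with the space $\mathcal S'$, the singular vector $g'$, $\bar x=\rho a$ and $\bar u=x$. ∎

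### 5.2. Starting the construction

We may precede any run by *zero frames*, with $x^\dagger=0$ and $y^\delta=0$. Their reconstructions vanish, and the recycle space remains $\{0\}$. Both of the following starts can be delayed in this way.

**Lemma 5.5.** *After decreasing $q_0$ and $c_0$ if necessary, the following hold for singular values $\sigma\le s$.*

1. *If $2L\delta\le\sigma^{2\mu+1}$, the empty run is in state $(\sigma,s)$ with $\bar u=0$.*
2. *If $\sigma\le q_0s$ and $\delta s/\sigma^2\le c_0s^{2\mu}$, one admissible frame leads to state $(\sigma,s)$.*

*Proof.* Let $g$ and $a$ be singular vectors for $\sigma$ and $s$. For part 1, take $\mathcal S={\rm span}\{g\}$ and $\bar x=\delta g/\sigma$.

For part 2, use $x^\dagger=2\tau\delta a/s$ and $y^\delta=Tx^\dagger+(\delta/\sigma)Tg$. This frame is admissible for small $c_0$, since $\delta/s\le\delta s/\sigma^2$. We have $\|F_\lambda b\|\le\delta(1+2\tau\lambda/s^2)$, so $\kappa\le C/s^2$. The stopping rule forces $|p(s^2)|\le1/2$, and hence $\kappa\ge1/(2s^2)$.

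As in Lemma 5.2, the reconstruction is a positive multiple of $a+\varphi g$ with $\varphi\asymp\sigma/s$. Put $\rho=\delta/(\sigma\varphi)\le C\delta s/\sigma^2$, and take
$$\mathcal S={\rm span}\{a,g\},\qquad\bar x=\rho a,\qquad\bar u=\rho(a+\varphi g).$$
Then $\bar x-\bar u=-\delta g/\sigma$ and $\|\Pi g\|\le\varphi$. All conditions hold for small $q_0$ and $c_0$. ∎

### 5.3. Worst-case errors

For a given method, let $\mathcal E_t(\delta)$ be the supremum of $\|x_t^\delta-x_t^\dagger\|$ over all sequences of admissible frames.

**Theorem 5.6.** *Let Assumption 1 hold, and fix a deterministic step length rule satisfying (2.2). There are $c,C,\delta_0>0$, depending only on $\tau,\mu,\vartheta$, such that the following hold for $\delta\le\delta_0$.*

1. *For Algorithm 1 with $2\le k\le\infty$ and all $t\ge1$,*
$$c\,\delta^{\gamma_t}\le\min\{1,\mathcal E_t(\delta)\}\le C\,\delta^{\gamma_t}.$$
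2. *For Algorithm 1 with $k=1$ and all $t\ge2$, we have $c\,\delta^{\gamma/2}\le\mathcal E_t(\delta)\le C^t\delta^{\gamma/2}$.*
3. *For warm restart and all $t\ge1$, we have $c\,\delta^{\gamma}\le\mathcal E_t(\delta)\le C^t\delta^{\gamma}$.*

*Proof.* The upper bounds are Theorem 4.5 and Proposition 3.2. By inserting zero frames, each lower bound constructed below for one frame holds for all later frames as well.

For the first frame, choose a singular value $\sigma\in(\delta^{1-\gamma},\delta^{1-\gamma}/\vartheta]$ with singular vector $g$. The frame $x^\dagger=\delta g/\sigma$, $y^\delta=0$ is admissible, and its reconstruction is zero. The error is at least $\vartheta\delta^\gamma$. This proves part 3 and the case $t=1$ of part 1.

For $t=2m$, put $\varepsilon=\delta^\gamma$. For $t=2m+1$ and $\mu>1/2$, put $\varepsilon=\delta^{1/2}$. In both cases $\varepsilon^{2^{-m}}=\delta^{\gamma_t}$. The remaining odd case follows from the even one, since $\gamma_{2m+1}=\gamma_{2m}$ for $\mu\le1/2$.

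Fix $N\ge2\mu$ with $\vartheta^{N-1}\le q_0$, and set
$$c_1=\min\Big\{\frac{\vartheta}{2L},\,c_0\vartheta^{2N+2}\Big\},\qquad D_j=c_1\vartheta^{N(m-j)}\varepsilon^{2^{-j}}\qquad(0\le j\le m).$$
The numbers $D_j$ increase with $j$. Since $\delta/\varepsilon$ is a positive power of $\delta$, there is a constant $c_2>0$ such that, for small $\delta$,
$$\delta/D_0\le q_0\vartheta^{m+1}\qquad\text{whenever }m\le m_\delta:=\lfloor c_2\log(1/\delta)\rfloor.$$

Suppose first that $1\le m\le m_\delta$. Choose singular values
$$s_j\in(\vartheta^{m-j+1},\vartheta^{m-j}],\qquad\sigma_j\in(\vartheta\delta/D_j,\ \delta/D_j].$$
The $s_j$ increase strictly, and $\sigma_0\le q_0s_0$.

In the even case, $\delta/\sigma_0\le D_0/\vartheta\le\delta^\gamma/(2L)$. This gives $\sigma_0^{2\mu+1}\ge2L\delta$, so part 1 of Lemma 5.5 applies. In the odd case,
$$\delta s_0/\sigma_0^2\le c_1^2\vartheta^{2Nm-2}\le c_0s_0^{2\mu},$$
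so part 2 applies. We thus reach state $(\sigma_0,s_0)$ after no frame or one frame, respectively.

For $1\le j\le m$ we have
$$\frac{\sigma_j}{\sigma_{j-1}}\le\frac{D_{j-1}}{\vartheta D_j}\le\vartheta^{N-1}\le q_0$$
and
$$\frac{\delta\sigma_{j-1}}{\sigma_j^2}\le\frac{D_j^2}{\vartheta^2D_{j-1}}=c_1\vartheta^{N(m-j)-N-2}\le c_0s_j^{2\mu}.$$
Hence (5.3) holds at each stage, and Proposition 5.4 can be applied $m$ times. The error in frame $t$ is at least
$$\frac{\delta}{2\sigma_m}\ge\frac{D_m}2=\frac{c_1}2\,\delta^{\gamma_t}.$$

If $m>m_\delta$, use the construction for $m_\delta$, preceded by zero frames. For small $\delta$ we have $\delta^{2^{-m_\delta}}\ge1/2$, so the error is at least $c_1/4$. This proves part 1.

For part 2, use the even construction with $m=1$. It starts with $\bar u=0$ and is therefore valid for $k=1$. ∎

**Corollary 5.7.** *Under the assumptions of Theorem 5.6, fix a sufficiently small tolerance $\epsilon>0$. For every $2\le k\le\infty$, the first frame with $\mathcal E_t(\delta)>\epsilon$ is*
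$$t=2\log_2\log(1/\delta)+O(1)\qquad(\delta\to0),$$
*where the $O(1)$ term is uniform in $k$. For $k=1$ and for warm restart, $\mathcal E_t(\delta)\le\epsilon$ for all $t\le c\log(1/\delta)$ when $\delta$ is small.*

*Proof.* Let $c\le1\le C$ be the constants of Theorem 5.6, and take $\epsilon<c/2$. Part 1 gives $\mathcal E_t(\delta)\le\epsilon$ when $\gamma_t\log(1/\delta)\ge\log(C/\epsilon)$. It gives $\mathcal E_t(\delta)>\epsilon$ when $\gamma_t\log(1/\delta)\le\log2$. Since $\gamma_t\asymp2^{-t/2}$, the first assertion follows. The second follows from the upper bounds in parts 2 and 3, after decreasing $c$. ∎

*Remark 5.8.* These are worst-case statements. The sequences constructed above depend on $\delta$, their noise lies along selected singular vectors, and their solutions change direction abruptly. They do not conflict with the good performance reported in [13] for slowly evolving wavefronts. We make no claim about sharp rates for random noise or for other stopping rules.

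## 6. Conclusions

We have shown that augmented gradient descent with the discrepancy principle remains a regularization in each fixed frame when it recycles its own reconstructions. No bound on the conditioning of those reconstructions is needed.

Under Assumption 1 and a Hölder source condition, the worst-case rate depends sharply on the memory. Warm restart keeps the optimal exponent, and one recycled reconstruction halves it once. Two or more halve it every second frame, because the method can then isolate and amplify a small difference of noisy vectors. In that case the convergence is not uniform in time, even if every reconstruction is kept.
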